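# Average Case Optimality of Zero Finding for Large Brownian Systems up to the Solvability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average cost of solving $n$ equations in $d$ unknowns from function values. The components of the system are independent fractional Brownian fields of index $H\in\,]0,1[$ on $\mathbb R^d$, shifted by a fixed nonzero vector. The case $H=1/2$ is the isotropic Wiener measure. If $d<Hn$, there is almost surely no solution.

We prove that for $d\ge(1+\delta)Hn$ and $n\ge n_0(H,\delta)$, the average number of function values needed to reduce the residual by a factor $\varepsilon\le1/2$ is of exact order $n\log(1/\varepsilon)$. The constants depend only on $H$ and $\delta>0$. The upper bound is attained by a randomized hybrid of smoothing, Hessian descent and backtracking, which needs $O(n)$ arithmetic operations per function value. The lower bound holds for all adaptive methods, all $n\ge3$ and all $d$.

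*Key words:* zero finding, systems of equations, isotropic Wiener measure, average case complexity, tractability

## 1. Introduction

In the worst case setting, systems of nonlinear equations suffer from the curse of dimensionality. For Lipschitz functions, the number of values needed to obtain a small residual is exponential in the number of unknowns, see Sikorski (1984). This remains true when Brouwer's theorem guarantees a solution, see Hirsch, Papadimitriou, and Vavasis (1989).

For one equation in one unknown, Novak, Ritter, and Woźniakowski (1995) showed that the average case can be far easier than the worst case. For a conditional $r$-folded Wiener measure with $r\ge2$, the complexity is of order $\log\log(1/\varepsilon)$, and a hybrid method attains this order. Their analysis leaves out $r<2$. For the Brownian bridge, which is the univariate case $r=0$, see Novak (1989) and Novak and Ritter (1992).

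We ask whether averaging also removes the curse of dimensionality when there is no smoothness to exploit. The multivariate counterpart of $r=0$ is the isotropic Wiener measure, and we treat its fractional versions as well. Recovering the function first is too expensive: for fixed $d$, $L_2$-approximation on a cube under this measure takes of order $\varepsilon^{-2d}$ values, see Wasilkowski (1993).

Rough systems may be solvable even if they have more equations than unknowns. With index $H$, there are no zeros for $d<Hn$, while zeros occur with positive probability for $d>Hn$, see Kahane (1985, Chapter 18). This raises a second question: how close to this threshold can a zero be found efficiently?

We answer both questions for large systems. For every fixed ratio $d/n>H$, the complexity in the residual sense is of order $n\log(1/\varepsilon)$, uniformly in large $n$ and in $\varepsilon$. Under the isotropic Wiener measure and for large $d$, for instance, both $d$ and $1.99\,d$ equations in $d$ unknowns take of order $d\log(1/\varepsilon)$ function values on the average. The arithmetic cost is $O(d^2\log(1/\varepsilon))$. With $2.01\,d$ equations there is no solution. In contrast to the smooth univariate case, an adaptive stopping rule does not change the order.

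The closest earlier work is due to Montanari and Subag. Their 2023 paper treats smooth rotationally invariant Gaussian systems. It uses derivatives to reach any fixed relative residual with high probability, provided $n/d$ is below an algorithmic threshold. Their 2026 paper proves hardness above that threshold for a class of algorithms. Their 2024 paper computes zeros of random polynomial systems, which have to be underdetermined unless the degree is very large.

The two phases of our method adapt those of Montanari and Subag (2023), which go back to Bolthausen (2014) and Subag (2021). We apply them to a smoothed field, whose derivatives we estimate in the manner of Nesterov and Spokoiny (2017). Backtracking in random trees goes back to Karp and Pearl (1983). To our knowledge, three things are new:

- both phases work all the way to the solvability threshold;
- the cost bound holds for arbitrarily small $\varepsilon$ in a fixed large dimension;
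- a matching lower bound holds for all adaptive methods.

We do not treat the root criterion, the upper bound for small systems, or the behaviour of the constants as $d/n\to H$.

## 2. Problem formulation and main results

Let $0<H<1$. Let $B:\mathbb R^d\to\mathbb R^n$ have independent, continuous, centered Gaussian components with
$$B_i(0)=0,\qquad E\,(B_i(x)-B_i(y))^2=|x-y|^{2H}.$$
Here $|\cdot|$ is the Euclidean norm. For a given $a\in\mathbb R^n\setminus\{0\}$ we look for a zero of
$$f=a+B.$$

A method evaluates the vector $f(x_j)$ at knots $x_1,\dots,x_\nu\in\mathbb R^d$ and returns a point $\hat x$. The knots, the decision to stop and the output may depend measurably on the values already computed and on independent random numbers. The error is the relative residual $|f(\hat x)|/|a|$. By self-similarity we may, and do, assume $|a|=\sqrt n$. We use the real number model, with square roots and standard normal random numbers at unit cost.

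If $d<Hn$, then $f$ almost surely has no zero. Indeed, $B$ is locally Hölder continuous of every order below $H$, so its range is a Lebesgue null set. By scaling and rotation, all points $-a\ne0$ are hit with the same probability, which must therefore vanish.

**Theorem A** *Let $0<H<1$ and $\delta>0$. There exist $n_0$ and $C$, depending only on $H$ and $\delta$, with the following property. For*
$$n\ge n_0,\qquad d\ge(1+\delta)Hn,\qquad 0<\varepsilon\le1/2,$$
*there is a randomized method which stops almost surely, whose output always satisfies $|f(\hat x)|\le\varepsilon|a|$, and for which*
$$E\,\nu\le C\,n\log(1/\varepsilon),\qquad P(\nu>Cns)\le e^{-s}\quad\forall\,s\ge\log(1/\varepsilon).$$
*The method performs at most $Cn$ operations per knot.*

**Theorem B** *Let $0<H<1$. There exists $c>0$, depending only on $H$, with the following property. For $n\ge3$, $d\ge1$ and $0<\varepsilon\le1/2$, every method with $E|f(\hat x)|\le\varepsilon|a|$ satisfies*
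$$E\,\nu\ge c\,n\log(1/\varepsilon).$$
*This remains true if each step may compute $(Lf_1,\dots,Lf_n)$ for an adaptively chosen continuous linear functional $L$.*

Run the method of Theorem A with accuracy $\varepsilon/2$, and return $0$ if it has not stopped after $Cn\log(2/\varepsilon)$ knots. The average error is at most $\varepsilon$. Thus, under the assumptions of Theorem A, a non-adaptive stopping rule also attains the optimal order.

Both proofs use the following representation. Let $\mathcal H$ be the real Hilbert space of complex-valued square integrable functions of $(\lambda,g)\in\,]0,\infty[\,\times\mathbb R^d$. The measure is the product of $c_H\lambda^{-1-H}d\lambda$ and the standard normal distribution. Put
$$\phi(x)=\exp\big(i\sqrt{2\lambda}\,\langle g,x\rangle\big)-1 .$$
With a suitable $c_H$, independent of $d$,
$$\|\phi(x)-\phi(y)\|^2=2c_H\int_0^\infty\big(1-e^{-\lambda|x-y|^2}\big)\lambda^{-1-H}d\lambda=|x-y|^{2H}.\tag{2.1}$$
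Hence we may write $B(x)=W\phi(x)$, where $W$ consists of $n$ independent isonormal processes on $\mathcal H$. For Gaussian concentration, chaining and Sudakov's minoration we refer to Ledoux and Talagrand (1991).

## 3. A hybrid method and proof of the upper bound

Decrease $\delta$, if necessary, so that $\alpha=1/((1+\delta)H)$ satisfies $1<\alpha<1/H$. By restricting $f$ to a subspace we may assume $d=\lceil n/\alpha\rceil$. Throughout this section $n$ is large, and limits refer to $n\to\infty$. The constants $c,C$ depend only on $H$ and $\delta$.

Let $Z$ be standard normal in $\mathbb R^d$, and let $\sigma_t=(t/(2d))^{1/2}$. For a continuous $h:\mathbb R^d\to\mathbb R^n$ of polynomial growth, put
$$u_h(x,t)=E_Z\,h(x+\sigma_tZ),\qquad\text{so that}\quad\partial_tu_h=\Delta u_h/(4d).$$
We write $u=u_f$ and
$$m(x,t)=\frac{|u(x,t)|^2}{d\,t^H},\qquad m_*=\frac{(1-H)^2}{2H}.$$

The idea is to let $t$ decrease geometrically while moving $x$ so that $m$ stays near or below $m_*$. Directions of negative curvature make this possible when $\alpha H<1$. A separate recursion supplies a starting point. In a fixed dimension the descent may eventually meet an atypical region of $f$, so we embed it in a search with backtracking. The first coordinate keeps the branches of this search apart. All other moves take place in $V=e_1^\perp$.

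### Gaussian estimates

Let $D^j$ denote derivatives in $x$, with their norms as multilinear maps. Let $D_0^2u=D^2u-(\Delta u/d)I$. For $w\in\mathbb R^n$, the matrix $w\cdot D_0^2u$ is symmetric and traceless. We use two seminorms:
$$\|h\|_{x,t}=\max\Big\{\max_{1\le j\le4}t^{(j-H)/2}\|D^ju_h(x,t)\|,\ \ \sqrt d\,t^{-H/2}\sup_{|w|=1}\big(\operatorname{Var}_Z\langle w,h(x+\sigma_tZ)\rangle\big)^{1/2}\Big\},$$
$$[h]_{x,t}=\max\Big\{\|h\|_{x,t},\ \ t^{(1-H)/2}\|Du_h(x,t)\|_{\rm HS},\ \ t^{1-H/2}\sup_{|w|=1}\|w\cdot D_0^2u_h(x,t)\|_{\rm HS}\Big\}.$$
Both vanish on constants.

**Lemma 3.1** *The seminorm $[\cdot]_{x,t}$ is the supremum of a family of linear functionals. If $L$ and $L'$ belong to the families at $(x,t)$ and $(x',t')$, then*
$$|\operatorname{Cov}(Lf,L'f)|\le C\Big(\frac{\sqrt{tt'}}{|x-x'|^2+t+t'}\Big)^{1-H}.\tag{3.1}$$
*Moreover, $E\sup\{\|f\|_{x,t}:|x|\le1,\ 1\le t\le2\}\le C\sqrt d$.*

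**Proof:** The functionals have the form
$$Lh=t^{(j-H)/2}E_Z\langle T(Z),D^jh(x+\sigma_tZ)\rangle,\qquad1\le j\le4,$$
with derivatives in the sense of distributions. For the operator norms, $T$ is a constant product of unit vectors. For the Hilbert–Schmidt norms, it is a matrix of unit norm, or the product of $w$ and a traceless matrix of unit norm.

For the variance, test against polynomials $\chi$ with $E\chi(Z)=0$ and $E\chi(Z)^2=1$. The Hermite expansion gives a polynomial vector field $Y$ with $\chi(z)=\langle z,Y\rangle-\operatorname{div}Y$ and $E|Y(Z)|^2\le1$. Integration by parts yields the stated form with $j=1$ and $T=w\otimes Y/\sqrt2$.

The covariance of two functionals which vanish on constants is obtained by applying them to $-\frac12|y-y'|^{2H}$. The $k$th derivative of $|y|^{2H}$ is $|y|^{2H-k}$ times a bounded combination of tensor products of $y/|y|$ and the identity. When we contract it with $T$ and $T'$, only the trace of a matrix argument could produce a factor depending on $d$, and these traces vanish.

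For fixed $p$ and large $d$, superharmonicity of $|y|^{-p}$ and Anderson's inequality give
$$E\,|x-x'+\sigma_tZ-\sigma_{t'}Z'|^{-p}\le C_pS^{-p/2},\qquad S=|x-x'|^2+t+t'.$$
By the Cauchy–Schwarz inequality, the covariance is at most $C(t/S)^{(j-H)/2}(t'/S)^{(j'-H)/2}$ in absolute value. This proves (3.1).

Each term of $\|f\|_{x,t}$ is a supremum of norms of a real or $L_2$-valued Gaussian process $X(\vartheta)$. The parameter $\vartheta$ consists of $x$, $t$ and at most five unit vectors. Differentiation in $x$ or $t$ adds one derivative, in a unit direction or in the direction $\sigma_tZ$. The preceding computation therefore bounds the weak variance of $X(\vartheta)-X(\vartheta')$ by $C|\vartheta-\vartheta'|^2$. Together with (2.1), it also gives
$$E\|X(\vartheta)\|\le C\sqrt d,\qquad E\|X(\vartheta)-X(\vartheta')\|\le C\sqrt d\,|\vartheta-\vartheta'|^H.$$
The parameter set has $2^{-k}$-nets of size $e^{Cdk}$. Chaining bounds the expected supremum by $C\sqrt d\,\sum_{k\ge0}(2^{-kH}+2^{-k}\sqrt k)$. $\square$

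The next lemma takes the place of independence between different scales and regions.

**Lemma 3.2** *Let $p_1,\dots,p_s$ be seminorms, each a supremum of linear functionals. Suppose that the covariances under $B$ between the $i$th and $j$th families are bounded in absolute value by $\kappa_{ij}=\kappa_{ji}$, with $\sum_j\kappa_{ij}\le C$. Let $P(B\in G_i)\ge1/2$, and let $X_i$ be the $p_i$-distance from $B$ to $G_i$. Then*
$$P(X_i\ge r\text{ for all }i)\le\exp(-c\,r^2s),\qquad\forall\,r\ge C'.$$

**Proof:** Choose one functional from each family. Their covariance matrix has norm at most $C$. Hence $\sum_ip_i(h)^2\le C\|h\|^2$ on the Cameron–Martin space. Each $X_i$ is $\sqrt C$-Lipschitz along this space and has median zero, so $EX_i$ is bounded by a constant. The sum $\sum_iX_i$ is $\sqrt{Cs}$-Lipschitz. Apply Gaussian concentration to this sum. $\square$

### Negative curvature

For $y\in\mathbb R^n$ define the $d\times d$ matrix
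$$M(x,t,y)=\frac{t^{1-H}}{d}\,(Du)^TDu+\frac{t^{1-H/2}}{\sqrt d}\;y\cdot D_0^2u .$$
Given $\theta>0$, call $y$ *admissible* if $m_*-\theta\le|y|^2\le m_*+3\theta$. We say that $S(j)$ holds at $(x,t,y)$ if $M(x,t,y)$ has at least $j\theta d$ eigenvalues below $-2H|y|^2-j\theta$.

**Lemma 3.3** *For every sufficiently small $\theta>0$, the probability of $S(6)$ at a fixed $(x,t,y)$ tends to one, uniformly in $x$, $t$ and admissible $y$.*

**Proof:** We may take $t=1$. By isotropy, $Du$ has independent Gaussian entries, and $y\cdot D_0^2u$ is the traceless part of an independent GOE matrix. The generalized covariance of $u(\cdot,1)$ tends to $-\frac12(|x-x'|^2+1)^H$, together with its derivatives. So the variances of the entries of $Du$ tend to $H$, and the off-diagonal variances of $y\cdot D_0^2u$ tend to $2H(1-H)|y|^2$.

Let $|y|^2=m_*$. The spectral distribution of $M$ converges in probability to the free convolution $\mu$ of a Marchenko–Pastur law and a semicircle law of variance $(1-H)^3$, see Anderson, Guionnet, and Zeitouni (2010, Chapter 5). For $z$ below the support of $\mu$, put $g=\int(\lambda-z)^{-1}d\mu(\lambda)>0$. Addition of $R$-transforms and analytic continuation give
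$$z=-\frac1g+\frac{\alpha H}{1+Hg}-(1-H)^3g .$$
Since $2Hm_*=(1-H)^2$, this is the same as
$$z+2Hm_*=\big((1-H)g-1\big)\Big(\frac1{g(1+Hg)}-(1-H)^2\Big)-\frac{1-\alpha H}{1+Hg}.\tag{3.2}$$

The first factor of the product increases in $g$, the second decreases, and both vanish at $g=1/(1-H)$. So the product is nonpositive. Because $\alpha H<1$, the right side of (3.2) is negative. It tends to $-\infty$ as $g\to0$ or $g\to\infty$, so its supremum is negative too.

Hence $\mu$ has positive mass strictly below $-2Hm_*$. Changing $|y|^2$ by $O(\theta)$ changes $M$ by $O(\theta)$ in norm, with probability tending to one. The lemma follows. $\square$

### The starting point

Since $1<\alpha<1/H$, we can fix $\theta$ as in Lemma 3.3 such that also
$$\tfrac12\big(\sqrt\alpha-\sqrt H\big)^2<m_*-2\theta.\tag{3.3}$$
At $\alpha=1/H$ the left side equals $m_*$. Thus (3.2) and (3.3) both become critical exactly at the solvability threshold.

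Let
$$\xi(q)=1-\tfrac12(2-2q)^H,\qquad q_0=0,\qquad q_{k+1}=\xi(q_k)\xi'(q_k)/H.$$
The function $\xi\xi'/H$ has positive Taylor coefficients. At $1/2$ it has value $1/2$ and slope $1$. Therefore $q_k$ increases strictly to $1/2$. Define positive numbers $\beta_k,\gamma_k$ by
$$\beta_k^2=\xi(q_k)-\xi(q_{k-1}),\qquad\gamma_k^2=\xi'(q_k)-\xi'(q_{k-1}),$$
where terms with index $-1$ are read as zero.

Start with $y_0=0$. In step $k$, evaluate $u$ and $Du$ at $(y_k,2-2q_k)$ and proceed as follows.

1. Orthonormalize $u$ against $w_0,\dots,w_{k-1}$ to obtain $w_k$. Put $h_k=\sum_{l\le k}\beta_lw_l$.
2. Orthonormalize $-(Du)^Th_k$ against $e_1,v_1,\dots,v_k$ to obtain $v_{k+1}$.
3. Put $y_{k+1}=y_k+(q_{k+1}-q_k)^{1/2}v_{k+1}$.

**Lemma 3.4** *There is a fixed $k_*$ such that the following holds with probability tending to one when $f$ is replaced by $B$. Up to step $k_*$ the recursion divides only by norms of size at least $c\sqrt d$, and $m(y_{k_*},2-2q_{k_*})\le m_*-\theta$.*

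**Proof:** We have
$$u_B(x,t)=W\big(e^{i\sqrt{2\lambda}\langle g,x\rangle}e^{-\lambda t|g|^2/(2d)}-1\big).$$
Define $\tilde u$ by replacing $|g|^2/d$ with $1$. For fixed $t\ge1$, the components of $u_B-\tilde u$ and their directional derivatives of order at most two have variances tending to zero, uniformly for $|x|\le1$. Indeed, $|g|^2/d\to1$, and its positive and negative moments of any fixed order stay bounded. By chaining, $u_B-\tilde u$ and its Jacobian have norm $o(\sqrt d)$ on the unit ball, in probability.

A fixed number of steps is stable under such perturbations as long as the divisors are at least $c\sqrt d$, by the derivative bounds of Lemma 3.1. So it suffices to treat $\tilde u$.

By (2.1), the components of $F(x)=\tilde u(x,2-2|x|^2)$, for $x\in V$ and $|x|<1$, have covariance $\xi(\langle x,x'\rangle)$. Let $\pi$ be the projection onto $S_k=\operatorname{span}(v_1,\dots,v_k)$, and take orthogonal complements in $V$. On $S_k^\perp$, the derivative $DF(y_k)$ agrees with $D\tilde u(y_k,2-2q_k)$.

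The restrictions of $F$ and $DF$ to $S_k$ determine $v_{k+1}$. By induction and rotational invariance, given these restrictions, the remainder $F(x)-F(\pi x)-DF(\pi x)(x-\pi x)$ is centered Gaussian with covariance
$$\xi(\langle x,x'\rangle)-\xi(\langle\pi x,\pi x'\rangle)-\xi'(\langle\pi x,\pi x'\rangle)\langle x-\pi x,x'-\pi x'\rangle .$$
Consequently we can write
$$DF(y_k)=\sum_{i\le k}\gamma_iG_i\ \text{ on }S_k^\perp,\qquad F(y_{k+1})=F(y_k)+DF(y_k)(y_{k+1}-y_k)+\zeta_{k+1}.$$
Here $F(0)$, the standard Gaussian matrices $G_i$ and the centered Gaussian vectors $\zeta_i$ are independent. The components of $\zeta_{k+1}$ have variance $\beta_{k+1}^2-\xi'(q_k)(q_{k+1}-q_k)$.

Now expose the matrices only through their products with the vectors $v_l$ and $w_l$. For $\max\{i,l\}=k$, let $g_{il}$ be the projection of $G_i^Tw_l$ onto $S_k^\perp$. When these vectors are exposed, in step $k$, they are conditionally independent and standard Gaussian in $S_k^\perp$. Hence the vectors $g_{il}/\sqrt d$ are asymptotically orthonormal.

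The vector $DF(y_{k-1})^Th_{k-1}$ lies in $S_k$, and $\sum_{\max\{i,l\}=k}\gamma_i^2\beta_l^2=H(q_{k+1}-q_k)$. Therefore
$$y_{k+1}-y_k=-\frac{1+o(1)}{\sqrt{Hd}}\sum_{\max\{i,l\}=k}\gamma_i\beta_l\,g_{il}.$$
It follows that the projection of $F(y_{k+1})-F(y_k)$ onto $\operatorname{span}(w_0,\dots,w_k)$ equals
$$-\sqrt{d/H}\,\big(\xi'(q_k)h_k-\xi'(q_{k-1})h_{k-1}\big)+o(\sqrt d).$$
The orthogonal part is conditionally Gaussian with variance $\beta_{k+1}^2$ per coordinate. So it equals $(1+o(1))\sqrt n\,\beta_{k+1}w_{k+1}$. This bounds the divisors from below, and summation gives
$$F(y_{k+1})=\sqrt n\,h_{k+1}-\sqrt{d/H}\,\xi'(q_k)\,h_k+o(\sqrt d).$$
As $k\to\infty$, we have $|h_k|^2\to1/2$, $|h_{k+1}-h_k|\to0$, $\xi'(q_k)\to H$ and $2-2q_k\to1$. The limiting value of $m$ is the left side of (3.3). $\square$

### The method

The method has three integer parameters $\ell$, $K$ and $j_0$. They will be large constants depending only on $H$ and $\delta$. Until they are fixed, $c$ and $C$ do not depend on them. Put
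$$b=\ell^{-2},\qquad t_k=(1-2b^2)^{\ell^5k}\quad(k\in\mathbb Z).$$
Then $e^{-3\ell}\le t_{k+1}/t_k\le e^{-2\ell}$. Let $k_\varepsilon$ be the least $k\ge1$ with $t_k^{H/2}\le\varepsilon/K$.

Whenever $u(x,t)$ or $Du(x,t)^Tw$ is needed, we average $Kd$ new independent samples of
$$f(x+\sigma_tZ)\qquad\text{or}\qquad\sigma_t^{-1}\langle w,f(x+\sigma_tZ)-f(x+\sigma_tZ')\rangle\,Z\,1_{\{|Z|^2\le2d\}},$$
respectively. Suppose that $\|f\|_{x,t}\le A\sqrt d$. Then $\operatorname{Var}_Z\langle w,f(x+\sigma_tZ)\rangle\le A^2t^H|w|^2$, and the truncation causes an exponentially small bias. For large $d$, the root mean square errors are therefore at most
$$CA\,t^{H/2}/\sqrt K\qquad\text{and}\qquad CA\,|w|\,t^{(H-1)/2}\sqrt{d/K}.\tag{3.4}$$

There are three subroutines.

- START$(k)$ performs the recursion of Lemma 3.4, rescaled so that the final value of $t$ is $t_k$.
- TEST$(x,k)$ accepts if the estimate of $m(x,t_k)$ is at most $m_*+\theta$.
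- DESCEND$(x,k,\omega)$, with $\omega\in\{0,1\}$, starts at $t=t_k$ and performs $\ell^5$ steps $x:=x+b\sqrt t\,v$, $t:=(1-2b^2)t$.

The first step of DESCEND uses $v=\omega e_1$. In the other steps, $v$ is a unit vector in $V$. It is obtained from a random vector by a fixed number of power iterations for the lower end of the spectrum of the Hessian of $|u(\cdot,t)|^2$ on $V$. Hessian products are replaced by differences of estimated gradients. The sign of $v$ makes its inner product with the estimated gradient nonpositive. The constants of this iteration are specified in the proof of Lemma 3.6. If a zero vector has to be normalized, we take any unit vector with the required orthogonality.

The hybrid method is defined as follows.

```
for j := j_0, j_0+1, ... do
    x := START(−j);
    if TEST(x, −j) then EXPLORE(x, −j, 1) fi
od

EXPLORE(x, k, ω):
    x := DESCEND(x, k, ω);
    if k+1 = k_ε then
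        x' := x + σ_t Z with t = t_{k+1};
        if |f(x')| ≤ ε|a| then stop with output x' fi
    else if TEST(x, k+1) then
        EXPLORE(x, k+1, 0); EXPLORE(x, k+1, 1)
    fi
```

A *call* is an execution of START or DESCEND together with the check that follows it. For fixed parameters, a call uses $O(n)$ knots and $O(n)$ operations per knot.

### Analysis of the method

A call of DESCEND at level $k$ has an *address* $(k;(\omega_i)_{i\le k})$. It lists the digits used on the way, with zeros before the starting level. Different calls have different addresses.

For each $k$ fix a maximal $\sqrt{t_k}$-separated subset of $\mathbb R^d$, and let $z$ be its point nearest to the input of the call. The call evaluates $u$ and $Du$ only in the *cell* given by
$$t_{k+1}\le t\le t_k,\qquad|x-z|\le3\sqrt{t_k}/b,\qquad\sum_{i<k}\omega_ib\sqrt{t_i}\le\langle x,e_1\rangle\le\sum_{i\le k}\omega_ib\sqrt{t_i}.$$
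A cell is *good* if $\|f\|_{x,t}\le A\sqrt d$ and $S(3)$ hold throughout the cell, for all admissible $y$.

**Lemma 3.5** *For every $C_1$ there is a $C_2$, independent of $\ell$, with the following property. Let $A=C_2\sqrt\ell$, let $\ell$ be large, and let $n$ be large in terms of $\ell$ and $C_1$. Then any $s$ fixed cells with distinct addresses are all bad with probability at most $\exp(-C_1\ell ds)$.*

**Proof:** We first record a perturbation property. A matrix of Hilbert–Schmidt norm $\tau d$ is the sum of a matrix of rank at most $\theta d/3$ and a matrix of norm at most $\tau\sqrt{3d/\theta}$. Suppose that $\|f\|_{x,t}\le A'\sqrt d$. Let the rescaled matrices $Du$ and $y\cdot D_0^2u$ change by at most $\tau d$ in Hilbert–Schmidt norm, with $\tau=\tau(A')$ small. Then $M$ changes by a matrix of rank at most $\theta d$ plus a matrix of norm at most $\theta/2$. So $S(j)$ before the change implies $S(j-1)$ after it, even if $|y|^2$ changes slightly.

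A cell is covered by $\exp(C\ell d)$ translated and rescaled copies of the set in Lemma 3.1. By that lemma and concentration, $\|f\|_{x,t}\le C\sqrt{\ell d}$ throughout the cell with probability tending to one.

At a fixed $(x,t,y)$, Lemma 3.3, concentration for the seminorm $[\cdot]_{x,t}$ and the perturbation property give $S(5)$ with probability at least $1-e^{-cd^2}$. Apply this on a net in $(x,t,y)$ of size $\exp(O_\ell(d))$. The derivative bounds then give $S(4)$ everywhere. Let $G$ be the set of functions with these two uniform properties, so that $P(B\in G)\ge1/2$.

Let $p$ be the supremum of $[\cdot]_{x,t}$ over the cell. If $B$ has $p$-distance less than $C_3\sqrt{\ell d}$ from $G$, the cell is good with $C_2=C+C_3$, provided $d$ is large. The lemma follows from Lemma 3.2 with large $C_3$, once we have checked the covariances.

Consider two addresses of levels $k\le k'$. Let $i$ be the first index at which they differ, or $i=k$ if they agree up to $k$. Put $D=k+k'-2i$.

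- If $i=k$, then (3.1) gives the bound $C\min\{1,e^{-\ell(1-H)(D-1)}\}$.
- If $i<k$, the first coordinates of the two cells differ by at least $b\sqrt{t_i}/2$. Then (3.1) gives $Cb^{-2}e^{-\ell(1-H)D}$, and $D\ge2$.

For large $\ell$, both bounds are at most $C4^{-D}$. A given address has at most $(D+1)2^{D+1}$ partners with a given $D$. So the row sums are bounded independently of $\ell$. $\square$

We treat the starting levels similarly. Rescale START$(-j)$ to the setting of Lemma 3.4, and let
$$p_j(h)=\max\Big\{\sup_{|x|\le1,\ 1\le t\le2}\|h\|_{x,t},\ \ |u_h(0,1)-h(0)|\Big\}.$$
Let $G_j$ consist of the functions $h$ with $h(0)=0$ which satisfy $p_j(h)\le C\sqrt d$ and the conclusion of Lemma 3.4. Call the starting level $-j$ *good* if $B$ has $p_j$-distance less than $c_1\sqrt d$ from $G_j$.

Choose $c_1$ small, and $j_0$ so large that the rescaled vector $a$ has norm at most $c_1\sqrt d$. By stability, at a good level the exact recursion for $f$ has divisors at least $c\sqrt d$ and ends with $m\le m_*-\theta/2$.

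By the heat equation, $\langle w,u_h(0,1)-h(0)\rangle$ is an integral of averages of the functionals of Lemma 3.1 at the points $(0,t)$, with weight $t^{H/2}dt/(4t)$ on $]0,1]$. Thus (3.1) shows that the covariances between the families of $p_j$ and $p_{j'}$ decay geometrically in $|j-j'|$. Lemma 3.2 yields
$$P(s\text{ given starting levels are all bad})\le e^{-cds}.\tag{3.5}$$

**Lemma 3.6** *Let $A=C_2\sqrt\ell$ with $\ell$ large, and let $\kappa>0$. The constants of the power iteration and $K$ can be chosen such that the following holds for large $n$. Condition on $f$ and on all earlier calls. If the cell or the starting level of a call is good, then with probability at least $1-\kappa$:*

*(i) the call is accepted, provided it is a call of START or its input satisfies $m\le m_*+2\theta$;*

*(ii) if TEST accepts, the point tested satisfies $m\le m_*+2\theta$.*

**Proof:** A call uses a bounded number of estimates. By (3.4) and Chebyshev's inequality, for large $K$ they all have any prescribed constant accuracy on their natural scales, with probability at least $1-\kappa/3$. This proves (ii). It also shows that TEST accepts whenever $m\le m_*$. By stability of the recursion, (i) follows for START.

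Consider a step of DESCEND, rescaled to $t=1$, with $m\le m_*+3\theta$. Any such step changes $m$ by at most $CAb\le\theta$. If $|v|=1$, Taylor's formula and the heat equation give
$$u(x+bv,1-2b^2)=u+b\,Du\,v+\tfrac12b^2D_0^2u[v,v]+O(Ab^3\sqrt d).$$
Hence, with $M=M(x,1,u/\sqrt d)$, the new value of $m$ is
$$m+\frac{2b}{d}\langle u,Du\,v\rangle+b^2\big(v^TMv+2Hm\big)+O(A^2b^3).\tag{3.6}$$
Since $A^2b=C_2^2/\ell$, the remainder is at most $\theta b^2/2$ for large $\ell$.

Suppose now that $m\ge m_*-\theta$. The Hessian $\tilde M$ of $|u|^2/(2d)$ on $V$ differs from the compression of $M$ by a multiple of the identity. Its norm is at most $A_1=CA^2$. By $S(3)$ and interlacing, the compression has at least $2\theta d$ eigenvalues below $-2Hm-3\theta$. With probability tending to one, a random unit vector has squared projection at least $\theta$ on their eigenspaces.

A number of multiplications by $2A_1I-\tilde M$ which depends only on $A$ and $\theta$ therefore produces a unit vector with $v^TMv\le-2Hm-5\theta/2$. A difference quotient of gradients with increment $\iota$ approximates a product with $\tilde M$ up to $O(A^2\iota)$. Choose $\iota$ small and then $K$ large. The computed vector satisfies $v^TMv\le-2Hm-2\theta$, and the linear term in (3.6) is at most $\theta b^2/2$. So $m$ decreases by at least $\theta b^2$.

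After the first step we have $m\le m_*+3\theta$. Each later step either decreases $m$ by $\theta b^2$, or starts below $m_*-\theta$ and ends below $m_*$. Since $\ell^5b^2=\ell$, the call ends with $m\le m_*$. At the last level, this gives
$$E_Z|f(x')|^2\le(dm_*+nA^2)\,t_{k_\varepsilon}^H\le CA^2\varepsilon^2|a|^2/K^2.$$
Markov's inequality completes the proof. $\square$

**Proof of Theorem A:** The error bound is enforced by the stopping rule. Suppose that $s$ calls are completed without stopping, and that $R$ of them are rejected.

At most $2R$ accepted calls have had their subtrees completely explored. The remaining accepted calls lie on one path, which has length at most $k_\varepsilon+j_0+R+1$. Therefore $R\ge s/8$ whenever $s\ge2(k_\varepsilon+j_0+1)$.

We distinguish three kinds of *faulty* calls: those with a bad cell, those with a bad starting level, and the remaining ones for which (i) or (ii) fails. A rejected call is faulty or has a faulty parent. Thus there are at least $s/24$ faulty calls, and at least $s/72$ of one kind.

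For the first kind we take a union bound over all possible courses of the search. The pattern of acceptances determines the addresses. The step lengths are prescribed, so the net point of a cell has at most $\exp(C\ell d)$ possible values, given the preceding cells. Lemma 3.5 bounds the probability by
$$4^s\exp(C\ell ds)\exp(-C_1\ell ds/72),$$
which is at most $2^{-s}$ for large $C_1$. We fix $C_1$ and $C_2$, and then $\ell$.

For the second kind, (3.5) gives the bound $2^se^{-cds/72}\le2^{-s}$ for large $n$. For the third kind, Lemma 3.6 with $\kappa=4^{-72}$ gives $2^s\kappa^{s/72}=2^{-s}$.

Hence more than $s$ calls occur with probability at most $3\cdot2^{-s}$. Since $k_\varepsilon=O(\log(1/\varepsilon))$ and each call uses $O(n)$ knots, the theorem follows. $\square$

## 4. Proof of the lower bound

In this section $c$ and $C$ depend only on $H$. The idea is that each observation has a total weight of one, which it distributes over the scales of $f$. We shall see that a small residual requires a weight of order $n$ per scale, on the average over the scales.

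Assume $E\nu<\infty$. Append an evaluation at $\hat x$, and put $N=\nu+1$. Each observation, whether a function value or a general functional, reveals $W$ at one vector of $\mathcal H$. Orthonormalize these vectors to obtain $e_1,e_2,\dots\in\mathcal H$. Put $e_j=0$ for redundant observations and for $j>N$.

Let $\mathcal F_j$ be generated by the random numbers of the method and the first $j$ observations. Then $e_j$ is $\mathcal F_{j-1}$-measurable. If $e_j\ne0$, the vector $Y_j=We_j$ is standard normal in $\mathbb R^n$, given $\mathcal F_{j-1}$. If $e_j=0$, let $Y_j$ be an independent standard normal vector. Define
$$\mu_j(\psi)=a+\sum_{l\le j}\langle e_l,\psi\rangle Y_l,\qquad\sigma_j(x)=\operatorname{dist}\big(\phi(x),\operatorname{span}(e_1,\dots,e_j)\big).$$
Then $\sigma_N(\hat x)=0$ and $f(\hat x)=\mu_N(\phi(\hat x))$.

We first show that
$$E\nu\ge cn.\tag{4.1}$$
Given $\nu=0$, the average error is at least one. So $P(\nu\ge1)\ge1/2$, which settles $n<100$. Otherwise let $k=\lfloor n/100\rfloor$. By Markov's inequality, $a$ has distance at least $0.9|a|$ from $\operatorname{span}(Y_1,\dots,Y_k)$ with probability at least $0.94$. Hence $P(N\le k)\le2/3$, and (4.1) follows.

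For the rest of the proof we may assume that $\hat x$ is bounded and $E|f(\hat x)|\le2\varepsilon|a|$. To achieve this, replace very large outputs by $0$.

Let $\eta\in\,]0,1/2]$ be a small constant, to be chosen last. The constants $c,C$ do not depend on it. For $k\in\mathbb Z$ put
$$r_k=\eta^k,\qquad\rho_k=r_k^{1/H},\qquad s_k=c_0r_k,\qquad w_k(\lambda)=\min\{\lambda\rho_k^2,(\lambda\rho_k^2)^{-1}\}^\gamma .$$
Here $\gamma=\min\{H,1-H\}/2$, and $c_0\le1$ is a small absolute constant. The weight spent on scale $k$ is
$$N_k=\sum_j\|w_k^{1/2}e_j\|^2.$$
Summing a geometric series and inserting the weight in (2.1), we obtain
$$\sum_kN_k\le CN,\qquad\|w_k^{-1/2}(\phi(x)-\phi(y))\|\le Cr_k\quad\text{if }|x-y|\le\rho_k.\tag{4.2}$$

The first lemma bounds the number of places at which $f$ is accurately known. It does not involve $d$.

**Lemma 4.1** *Suppose that $M$ points of a ball of radius $\rho_k$ have mutual distances at least $\rho_{k+1}$, and that $\sigma_N\le s_{k+1}$ at each of them. Then $\log M\le C\eta^{-2}N_k$.*

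**Proof:** Fix the observations. Let $z$ be the center of the ball, $G$ an isonormal process, and $\Pi$ the projection onto the span of the $e_j$. By Sudakov's minoration, the expected maximum of $G(\phi(x)-\phi(z))$ over the $M$ points is at least $cr_{k+1}\sqrt{\log M}$.

The components orthogonal to the range of $\Pi$ contribute at most $s_{k+1}\sqrt{2\log M}$. By (4.2),
$$G\big(\Pi(\phi(x)-\phi(z))\big)\le Cr_k\Big\|\sum_jG(e_j)\,w_k^{1/2}e_j\Big\|,$$
and the right side has expectation at most $Cr_k\sqrt{N_k}$. For small $c_0$ the claim follows. $\square$

The second lemma limits the progress along one fixed functional.

**Lemma 4.2** *Let $p\le p'$ be finite stopping times, and let $M_j=M_{j-1}+\lambda_jY_j$ for $j>p$, with predictable real $\lambda_j$. Let $M_p$ and $b\ge0$ be known at time $p$. Put*
$$X=\max\Big\{1,\ \frac{|M_p|+\sqrt n\,b}{|M_{p'}|}\Big\}\quad\text{if }\sum_{p<j\le p'}\lambda_j^2\ge b^2,$$
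*where $0/0=0$, and put $X=1$ otherwise. Then the conditional expectation of $X^{n-2}$ at time $p$ is at most $C_0^n$, with an absolute constant $C_0$.*

**Proof:** Let $U(y,v)=E|y+\sqrt v\,Y_1|^{2-n}$. Since $n\ge3$, the function $|y|^{2-n}$ is superharmonic, and $U$ is nonincreasing in $v$. Therefore
$$U\Big(M_j,\big(b^2-\textstyle\sum_{p<l\le j}\lambda_l^2\big)_+\Big)$$
is a nonnegative supermartingale. We have $U(0,1)=2^{1-n/2}/\Gamma(n/2)$. Together with Anderson's inequality, this gives
$$U(y,b^2)\le\min\{|y|^{2-n},U(0,b^2)\}\le\Big(\frac C{|y|+\sqrt n\,b}\Big)^{n-2}.$$
Apply optional stopping. $\square$

We cannot apply Lemma 4.2 to $\mu_j(\phi(\hat x))$, since $\hat x$ depends on future observations. Instead we describe $\hat x$ scale by scale, and pay for the description with relative entropy. The Gaussian perturbation used below is a device of Audibert and Catoni (2011).

**Proof of Theorem B:** Let $k_0$ be the largest $k\le0$ with $|\hat x|\le\rho_k$. Let $k_1$ be the least $k$ with $r_k\le\varepsilon$. Put $\Lambda=k_1-k_0+1$ and $L=\log(1/\eta)$.

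*Step 1: a tree of centers.* The origin is the center of level $k_0$, born at time $0$. Suppose that $z$ is a center of level $k$, born at time $p$. For $j=p,\dots,N-1$, extend its list of children greedily to a maximal $\rho_{k+1}$-separated set of rational points $x$ with
$$|x-z|\le\rho_k,\qquad\sigma_{j+1}(x)<s_{k+1}.$$
The points added are born at time $j$. They are $\mathcal F_j$-measurable, because $e_{j+1}$ is.

Put $z_{k_0}=0$. For $k<k_1$, let $z_{k+1}$ be the first child of $z_k$ within distance $\rho_{k+1}$ of $\hat x$. It exists because $\sigma_N(\hat x)=0$. Let $i_k$ be its position in the list. By Lemma 4.1 and (4.2),
$$\sum_k\log i_k\le C\eta^{-2}N.\tag{4.3}$$

Let $p_k$ be the birth time of $z_k$, and put $p_{k_1+1}=N$. Call $k$ *active* if $p_k<p_{k+1}$. The intervals $]p_k,p_{k+1}]$ of the active levels partition $]0,N]$. By construction and by maximality of the lists,
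$$\sigma_{p_k+1}(\hat x)\le2r_k,\qquad\sigma_{p_{k+1}}(\hat x)\ge s_{k+1}\quad\text{for active }k<k_1.\tag{4.4}$$

*Step 2: perturbed functionals.* Let $G_k$ be isonormal processes, independent of each other and of everything above. Define the random functionals $\zeta_k$ and $\psi_k$ by
$$\langle e,\zeta_k\rangle=r_kn^{-1/2}G_k(w_k^{1/2}e),\qquad\psi_k=\phi(\hat x)+\zeta_k.$$
The size of the perturbation is measured by
$$D_k=\Big(\sum_j\langle e_j,\zeta_k\rangle^2\Big)^{1/2}+n^{-1/2}\max_j\Big|\sum_{l\le j}\langle e_l,\zeta_k\rangle Y_l\Big|.$$
Doob's inequality gives $ED_k^2\le Cr_k^2\,EN_k/n$. Put $T=\sum_{k=k_0}^{k_1}\log(1+D_k/s_{k+1})$. Since $\log(1+x)\le1+x^2$,
$$n\,ET\le n\,E\Lambda+C\eta^{-2}EN.\tag{4.5}$$

Let $V_k^2=\sum_{p_k<j\le p_{k+1}}\langle e_j,\psi_k\rangle^2$. Let $l_k\ge0$ be the integer such that $b_k=(2^{l_k}-1)s_{k+1}$ satisfies
$$b_k\le V_k<2b_k+s_{k+1}.$$
For inactive $k$ we have $l_k=0$. For active $k$, let $k'$ be the preceding active level, or $k_0$ if there is none. Then $V_k\le2r_{k'}+D_k$, by (4.4) or by $|\hat x|\le\rho_{k_0}$. Summation gives
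$$\log2\cdot\sum_kl_k\le2\Lambda L+C\Lambda+T.\tag{4.6}$$

For active $k$, let $X_k$ be the expression in Lemma 4.2 with $M_j=\mu_j(\psi_k)$, $p=p_k$, $p'=p_{k+1}$ and $b=b_k$. Define
$$\Xi=\prod_{k\text{ active}}C_0^{-n}X_k^{n-2}.$$

*Step 3: $\Xi$ is large.* Put
$$R_j=|\mu_j(\phi(\hat x))|/\sqrt n+\sigma_j(\hat x)+s_{k_1+1}.$$
Consider an active level, with $p=p_k$ and $p'=p_{k+1}$. By (4.4) and the definition of $R_j$, we have $R_{p'}\ge s_{k+1}$. Moreover, $\sigma_p(\hat x)\le\sigma_{p'}(\hat x)+V_k+D_k$. Therefore
$$R_p\le2\big(|\mu_p(\psi_k)|/\sqrt n+b_k\big)+2(R_{p'}+D_k)\le4X_kR_{p'}(1+D_k/s_{k+1}).$$
Multiply these inequalities. Since $R_0\ge1+|\hat x|^H\ge r_{k_0+1}$ and $ER_N\le3\varepsilon\le3r_{k_1-1}$, Jensen's inequality gives
$$E\log\Xi\ge(n-2)(E\Lambda-3)L-Cn\,E\Lambda-n\,ET.\tag{4.7}$$

*Step 4: the price of the description.* We compare the true distribution with a reference distribution $Q$. Under $Q$, the function and the method have their usual law, but the integers $k_0$, $i_k$ and $l_k$ are drawn in advance and independently of them. Their probabilities are proportional to $2^{k_0}$, $i_k^{-2}$ and $2^{-l_k/4}$, respectively.

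The numbers $k_0$ and $i_k$ select centers $z_k$ and birth times $p_k$ by the rule of Step 1. If a prescribed child is never born, put $p_k=N$ from that level on. Under $Q$ we use the functionals $\psi_k=\phi(z_k)+\zeta_k$.

Condition on the integers and on the $G_k$. The $p_k$ are then stopping times, and $\psi_k$ is known at time $p_k$. Applying Lemma 4.2 successively gives $E_Q\Xi\le1$.

The true $\psi_k$ differs from its counterpart under $Q$ by the shift $\phi(\hat x)-\phi(z_k)$. By the Cameron–Martin formula and (4.2), this shift contributes
$$\frac n{2r_k^2}\,\|w_k^{-1/2}(\phi(\hat x)-\phi(z_k))\|^2\le Cn$$
to the relative entropy. The integers contribute the negative logarithms of their reference probabilities. By the variational inequality for relative entropy, $E\log\Xi$ is at most the sum of these contributions. Using (4.3) and (4.6), we get
$$E\log\Xi\le Cn\,E\Lambda+C\eta^{-2}EN+\tfrac12L\,E\Lambda+ET.\tag{4.8}$$

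Combining (4.5), (4.7) and (4.8) gives
$$\big((n-\tfrac52)L-Cn\big)E\Lambda\le3nL+C\eta^{-2}EN.$$
For $n\ge3$ we have $n-5/2\ge n/6$. Fix $\eta$ so small that the coefficient of $E\Lambda$ is at least $nL/12$. Since $\Lambda L\ge\log(1/\varepsilon)$, we conclude, with new constants depending only on $H$, that
$$E\nu+1\ge c\,n\log(1/\varepsilon)-Cn.$$
Together with (4.1), this proves Theorem B. $\square$
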